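# Adversarial Examples Survive Feature Learning in Multi-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether the adversarial examples of a randomly initialized ReLU network survive training, a question raised by Bartlett, Bubeck and Cherapanamjeri (2021). Our networks have constant depth, widths proportional to the input dimension $d$, bounded spectral norms and a spread-out readout vector. We show that adversarial examples survive every training procedure whose update can be described by $cNd$ bits, where $N$ is the effective rank of the data. For data of full rank this is a constant number of bits per parameter. The update may be larger than the initial weights, and the result covers posterior sampling with a number of examples proportional to the number of parameters.

Around most inputs, the trained network remains almost linear in one direction, with constant slope. Hence gradient flow, or a constant number of gradient evaluations, finds a perturbation within a constant factor of the smallest possible. For outputs of constant size its norm is $O(\|x\|/\sqrt d)$. The order $Nd$ is optimal, and linearity in all directions can fail. For unlimited training on gaussian inputs, we show that a dimension-free number of noisy gradient steps suffices against any Lipschitz classifier that assigns both classes with a margin.

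## 1 Introduction and Main Result

Adversarial examples were discovered in trained networks [SZS+14], but the theory of why gradient methods find them has mostly concerned untrained ones. Daniely and Schacham [DS20] treat random ReLU networks with rapidly shrinking layers, Bubeck et al [BCGT21] treat two layers, and Bartlett, Bubeck and Cherapanamjeri [BBC21] treat any constant depth. These networks are almost linear near the input, as Goodfellow et al [GSS15] suggested. Later work covers general widths and activations [MW23] and convolutional networks [Dan25, DM26].

Bartlett et al asked whether this near-linearity, and the vulnerability that it causes, persist after training. Wang et al [WUMA22] prove that they do for two-layer networks in the lazy regime, where the weights barely move; see also [DB22]. Other results on trained networks concern two layers and nearly orthogonal points or clusters [VYS22, FVBS23], or exploit input directions that the data never visit [MYV23, Bri26]. Isoperimetry applies to every classifier [FFF18], but it says nothing about well-separated classes. As Montanari and Wu [MW23] point out, it also does not explain the success of gradient attacks.

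This paper answers the question for deep networks whose widths are proportional to the input dimension and whose layers keep bounded spectral norm. The update to a layer may be as large as the layer itself, which is the scale of feature learning [YSB23]. In this generality the gradient need not be nearly constant around an input $x$. What survives is a weaker property: for some unit vector $v$,

$$\langle\nabla f(y),v\rangle\ \text{ is nearly constant, and at least }\gamma>0,\text{ for all } y \text{ in a large ball around } x. \tag{1}$$

Such a ball contains no flat region and no local extremum. Gradient flow therefore changes the sign of $f$ within distance $|f(x)|/\gamma$.

Fix a depth $\ell$ and a constant $B\ge5$. Let $d_0=d$ and $d_1,\dots,d_\ell\in[d/B,Bd]$. A network is defined by

$$h_0=x,\qquad z_i=W_ih_{i-1}+b_i,\qquad h_i=\sigma(z_i),\qquad f(x)=\langle a,h_\ell\rangle+b_{\rm out}, \tag{NET}$$

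where $\sigma(t)=\max\{t,0\}$ acts coordinatewise. Let $D_i(x)$ be the diagonal matrix with entries $\mathbf 1\{z_{i,j}>0\}$. Backpropagation computes

$$q_\ell=a,\qquad q_{i-1}(x)=W_i^\top D_i(x)q_i(x),\qquad \nabla f(x):=q_0(x).$$

This is the gradient almost everywhere. Along any segment it gives the derivative of $f$ at all but finitely many points. We write $\|\cdot\|$ for euclidean and spectral norms, and call the network *regular* if

$$\|W_i\|\le B,\quad \|b_i\|\le B\sqrt d,\quad \|a\|\le B,\quad \#\Big\{j:|a_j|\ge \tfrac1{B\sqrt d}\Big\}\ge \tfrac dB. \tag{REG}$$

The initial weights $G_1,\dots,G_\ell$ have independent $\mathcal N(0,1/d)$ entries. By homogeneity, other variances of order $1/d$ only change $B$. The event $\Omega=\{\max_i\|G_i\|\le B\}$ has probability exponentially close to one.

We say that a distribution $\mu$ on $\mathbb R^d$ has *rank $N$ up to $\rho$* if, for every subspace $V$ of dimension less than $N$,

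$$\mu\big\{x:\ \|x\|\le B\sqrt d,\ \ \operatorname{dist}(x,V)\ge\sqrt d/B\big\}\ge1-\rho. \tag{RANK}$$

For example, take any distribution on the ball of radius $\sqrt d$ and add gaussian noise of any constant variance per coordinate. For suitable $B$ the result has rank $d/2$ up to an exponentially small $\rho$. A distribution on the sphere of radius $\sqrt d$ has rank $N$ up to $2(\lambda_1+\dots+\lambda_N)/d$, where the $\lambda_j$ are the largest eigenvalues of its second moment matrix. So $\mu$ may be a test distribution or a training set, and its classes may be far apart.

Our main result is as follows.

**Theorem 1.1.** *There is $\gamma>0$ depending only on $\ell,B$, and for every $\varepsilon\in(0,\gamma/2]$ there are $c,C>0$ depending only on $\ell,B,\varepsilon$, with the following property. Let $\mu$ have rank $N$ up to $\rho$, where $C\le N\le d$. Let $\mathcal M$ be any set of at most $e^{cNd}$ tuples $(M_1,\dots,M_\ell)$ of matrices. Both are fixed before $G$ is drawn.*

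*On $\Omega$, outside an event of probability at most $e^{-cNd}$, the following holds simultaneously for all regular networks satisfying*

$$\max_i\|W_i-G_i-M_i\|_F\le c\sqrt N\quad\text{for some }M\in\mathcal M. \tag{BUDGET}$$

*For every $x$ outside a set of $\mu$-measure at most $\rho+e^{-cd}$, which may depend on the network:*

*(a) There are a unit vector $v$ and a number $s\ge2\gamma$ such that*
$$|\langle\nabla f(y),v\rangle-s|\le\varepsilon\qquad\text{whenever }\|y-x\|\le c\sqrt d .$$

*(b) If $0<|f(x)|\le\gamma c\sqrt d/2$, gradient flow from $x$ changes the sign of $f$ along a path of length at most $|f(x)|/\gamma$. A randomized procedure with at most $C$ gradient evaluations in expectation finds a point of opposite sign at distance $2|f(x)|/\gamma$.*

*(c) If $\|q_i(x)\|_4\le d^{-1/4}/\varepsilon$ for all $i\in[\ell]$, then $\|\nabla f(y)-\nabla f(x)\|\le\varepsilon$ on the ball in (a), and one gradient step suffices in (b).*

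The theorem makes no assumption on the labels, the loss or the optimizer. The trained weights may depend on $G$ in any way, and the biases and readout are restricted only by (REG). When $N$ is proportional to $d$, even $\mathcal M=\{0\}$ allows each layer to move by a constant fraction of its Frobenius norm, and a number of singular directions proportional to $d$ to be completely relearned. The choice $\mathcal M=\{M\}$ covers an arbitrary spectrally bounded network that is perturbed by gaussian noise and then fine-tuned.

A regular network is $B^{\ell+1}$-Lipschitz, so the distance in (b) is optimal up to a constant factor. If $\mathbb E_\mu f^2=O(1)$, that distance is $O(1)$ at most inputs, whose norm is of order $\sqrt d$. This happens whenever the square loss against labels $\pm1$ is bounded, however well separated the classes are. It also happens whenever $\mu$ satisfies a Poincaré inequality with bounded constant and both signs of $f$ have constant probability. Part (c) shows that the full near-linearity of [BBC21] can be lost only if the backpropagated signal concentrates on few neurons.

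The budget accommodates several standard forms of training.

**Corollary 1.2.** *Let $\mu$ be as in Theorem 1.1 and fix a training set of $n$ examples. There is $c'=c'(\ell,B,\varepsilon)>0$ such that, except with probability exponentially small in $d$, the conclusion of the theorem holds for the output of each procedure below, provided that this output is regular. Here $L_0$ is the initial average of a nonnegative loss.*

1. *Any procedure whose updates $W_i-G_i$ have rank at most $c'N$. This includes SGD with $c'N$ sample gradients and arbitrary step sizes.*
2. *Gradient flow on the average loss, run for time at most $c'N/L_0$.*
3. *Any procedure, run for any time, that does not increase the total loss plus $d\sum_i\|W_i-G_i\|_F^2$, if $n\le c'Nd/L_0$.*
4. *Any Markov chain that starts from the gaussian prior and preserves the Gibbs posterior of a $[0,1]$-valued loss, run for any fixed time, if $n\le c'Nd$. The prior may be conditioned on an event of probability at least $1/2$.*

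In the last two cases regularity can simply be imposed as a constraint, and for data of full rank $n$ can be a constant fraction of the number of parameters.

We also prove converse results. Theorem 3.1 shows that the orders $Nd$ and $\sqrt N$ cannot be improved, and that an update of rank four can defeat a single gradient step. Theorem 3.2 shows what remains true with no budget at all: on gaussian inputs, noisy gradient steps succeed against every architecture.

The central step in the proof of Theorem 1.1 is a large deviation estimate. For a fixed update, property (1) fails at one input with probability exponentially small in $d$. We show that failures at $N$ well-spread inputs are nearly independent. A forward and a backward pass reveal only two matrix-vector products per layer, and the ReLU sends each new input into directions that have not yet been revealed. Thus all $N$ inputs fail with probability exponentially small in $Nd$, which permits a union bound over updates. This count resembles the one behind the law of robustness [BS21], with the randomness coming from the weights instead of the data. The nonlinearity is essential: in a linear network all inputs share one backward vector, and an update of rank one removes the gradient everywhere.

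Several questions remain. Our constants deteriorate with depth like a tower of exponentials, and we do not treat widths much larger than $d$. We assume or impose (REG), and do not prove that unconstrained SGD maintains it. It would also be useful to know when gradient training keeps the vectors $q_i$ spread out, since part (c) would then justify the single-step attack.

## 2 Proof of Main Theorem

We first analyze an update that does not depend on $G$. Section 2.1 gives a condition that implies (1) and is stable under small changes of the network. Section 2.2 proves anticoncentration bounds for one layer, and Section 2.3 uses them to verify the condition at most inputs. Section 2.4 takes the union bound. Throughout, $d$ is larger than a constant depending on $\ell,B,\varepsilon$.

A *template* consists of deterministic matrices $H_i$ with $\|H_i\|\le6B$ and vectors $\bar b_i,\bar a$ satisfying (REG). Its *reference network* has these biases and readout, and weights $\bar W_i=G_i+H_i$. Bars denote quantities of the reference network at the input $x$. On $\Omega$ we have $\|\bar W_i\|\le\Lambda:=7B$.

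We use the gaussian conditioning technique of [Bol14, BM11], which was brought to the study of adversarial examples in [MW23]. Write $P_V$ for the orthogonal projection onto $V$.

**Lemma 2.1.** *Suppose that $G_1,\dots,G_\ell$ are examined through adaptively chosen queries $G_iu$ and $G_i^\top u$. Let $F_i\subseteq\mathbb R^{d_{i-1}}$ and $E_i\subseteq\mathbb R^{d_i}$ be the spans of the vectors used so far in queries of the first and second kind. Given the past, the answer to the next query has the law of*

$$m+\frac{\operatorname{dist}(u,F_i)}{\sqrt d}P_{E_i^\perp}g\quad\text{for }G_iu,\qquad\qquad m+\frac{\operatorname{dist}(u,E_i)}{\sqrt d}P_{F_i^\perp}g\quad\text{for }G_i^\top u.$$

*Here $g$ is standard gaussian, $m$ is determined by the past, and $\|m\|\le2\|G_i\|\|u\|$.*

*Proof.* Given the past, each query is a fixed linear observation of a gaussian vector. By induction, the past determines $G_i-P_{E_i^\perp}G_iP_{F_i^\perp}$, and the blocks $P_{E_i^\perp}G_iP_{F_i^\perp}$ are conditionally distributed as the same projections of fresh copies of the $G_i$. The determined part has norm at most $2\|G_i\|$. ∎

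### 2.1 A Certificate for Linearity in One Direction

Moving the input changes the activations of a small fraction of the neurons. After training, these neurons may carry much of the gradient. We therefore require the gradient to stay large even if an adversary injects large sparse vectors into the backward pass.

The constants $\gamma,\tau,t>0$ will be fixed in Section 2.3, with $\tau$ small enough that

$$\ell B^\ell(2\tau)^{1/4}\le\varepsilon^2. \tag{2}$$

Let $\lambda=2\Lambda^{2\ell+1}/\varepsilon$. Let $S_i\subset\mathbb R^{d_i}$ be the convex hull of the vectors of norm at most one with at most $\tau d$ nonzero entries. Its support function is $\|u\|_*=\max_{|I|\le\tau d}\|u_I\|$. For $w=(w_1,\dots,w_\ell)\in\prod_i\lambda S_i$ define

$$p_\ell=\bar D_\ell\bar a+w_\ell,\qquad p_{i-1}=\bar D_{i-1}\bar W_i^\top p_i+w_{i-1}, \tag{3}$$

with $\bar D_0=I$ and $w_0=0$. We call $x$ *certified* if $\|x\|\le B\sqrt d$ and:

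- **(C1)** in each layer, at most $\tau d/2$ neurons satisfy $|\bar z_{i,j}|\le t$;
- **(C2)** $\|p_0(w)\|\ge2\gamma$ for every $w\in\prod_i\lambda S_i$.

**Lemma 2.2.** *There is $\eta>0$, depending only on $\ell,B,\varepsilon,\tau,t$, such that the following holds on $\Omega$. Let $f$ be a regular network with*

$$\|W_i-\bar W_i\|\le\eta,\qquad\|b_i-\bar b_i\|\le\eta\sqrt d,\qquad\|a-\bar a\|\le\eta. \tag{4}$$

*Then at every certified $x$, the gradient estimates in Theorem 1.1(a) and (c) hold on the ball of radius $\eta\sqrt d$.*

*Proof.* Put $J_i=\bar W_i\bar D_{i-1}\cdots\bar D_1\bar W_1$. Unrolling (3) gives

$$p_0(w)=\nabla\bar f(x)+\sum_iJ_i^\top w_i .$$

These vectors form a compact convex set. Let $v$ be the direction of its point of least norm. By (C2), $\langle v,p_0(w)\rangle\ge2\gamma$ for every $w$. Minimizing over $w$ yields

$$s:=\langle v,\nabla\bar f(x)\rangle\ge2\gamma+\lambda\sum_i\|J_iv\|_* .$$

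Since $s\le\Lambda^{\ell+1}$, we conclude that

$$s\ge2\gamma,\qquad\sum_i\|J_iv\|_*\le\Lambda^{\ell+1}/\lambda. \tag{5}$$

Now let $\|y-x\|\le\eta\sqrt d$. The identity

$$z_i(y)-\bar z_i=W_i\big(h_{i-1}(y)-\bar h_{i-1}\big)+(W_i-\bar W_i)\bar h_{i-1}+b_i-\bar b_i$$

gives, by induction, $\|z_i(y)-\bar z_i\|\le C_0\eta\sqrt d$ with $C_0=C_0(\ell,B)$. By (C1), the matrices $D_i(y)$ and $\bar D_i$ differ in at most $\tau d/2+C_0^2\eta^2d/t^2$ entries. For small $\eta$ this is at most $\tau d$.

Let $g_y=\bar W_1^\top D_1(y)\cdots\bar W_\ell^\top D_\ell(y)\bar a$. By (4), $\|\nabla f(y)-g_y\|\le(\ell+1)\Lambda^\ell\eta$, which is at most $\varepsilon/2$ for small $\eta$. Replacing the activation matrices one at a time gives

$$\langle g_y,v\rangle-s=\sum_i\bar a^\top D_\ell(y)\bar W_\ell\cdots D_{i+1}(y)\bar W_{i+1}\big(D_i(y)-\bar D_i\big)J_iv .$$

By (5), this is at most $\Lambda^\ell\sum_i\|J_iv\|_*\le\varepsilon/2$ in absolute value. This proves (a).

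For (c) we telescope in the opposite order, which is the decomposition used in [BBC21]:

$$\nabla f(y)-\nabla f(x)=\sum_iW_1^\top D_1(y)\cdots D_{i-1}(y)W_i^\top\big(D_i(y)-D_i(x)\big)q_i(x).$$

The matrices $D_i(y)$ and $D_i(x)$ differ in at most $2\tau d$ entries. By Hölder's inequality, term $i$ has norm at most $B^\ell(2\tau d)^{1/4}\|q_i(x)\|_4$. Under the hypothesis of (c), inequality (2) bounds the sum by $\varepsilon$. ∎

### 2.2 Anticoncentration in a Single Layer

The next lemma shows that a layer with some fresh randomness produces an output and an activation pattern that are far from any prescribed subspace of small dimension.

**Lemma 2.3.** *Let $A\ge1$ and $d/A\le k\le Ad$. Let $z=m+\xi Pg\in\mathbb R^k$, where $\|m\|\le A\sqrt d$, $\xi\in[1/A,A]$, $g$ is standard gaussian, and $P$ is an orthogonal projection of corank $r$. Let $D$ be the diagonal matrix with entries $\mathbf 1\{z_j>0\}$.*

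*There is $\alpha=\alpha(A)\in(0,1)$ such that, for large $d$, for $r\le\alpha d$ and for every affine subspace $\mathcal A$ of dimension at most $\alpha d$, each of the following holds with probability at least $1-e^{-\alpha d}$:*

*(i) $\operatorname{Tr}D\ge\alpha d$;*

*(ii) $\operatorname{dist}(\sigma(z),\mathcal A)\ge\alpha\sqrt d$ or $\|z\|>A\sqrt d$;*

*(iii) $\operatorname{dist}(Du,\mathcal A)\ge\alpha$, for any fixed $u$ with $\|u\|\le A$ and at least $d/A$ entries of magnitude at least $1/(A\sqrt d)$.*

*Moreover, for every $\tau>0$ there are $t,\nu>0$, depending only on $A,\tau$, such that for large $d$ and $r\le\nu d$, with probability at least $1-e^{-\nu d}$:*

*(iv) at most $\tau d/2$ coordinates satisfy $|z_j|\le t$.*

*Proof.* Fix a set $I\subseteq[k]$ with $|I|\ge d/A$, and signs $e_j$ for $j\in I$. We claim that for some $\theta=\theta(A)\in(0,1)$ and all $r\le\theta d/(4A^2)$,

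$$\mathbb P\big\{\#\{j\in I:e_jz_j\ge1\}<\theta d\big\}\le2e^{-\theta d/(8A^2)}. \tag{6}$$

At least $d/(2A)$ indices in $I$ have $|m_j|\le\sqrt2A^{3/2}$. For each of them, $e_j(m_j+\xi g_j)\ge2$ with probability at least some $q=q(A)>0$, and these events are independent. Put $\theta=q/(8A)$. By Chernoff's bound, at least $2\theta d$ of the events occur, except with probability $e^{-\theta d/2}$.

The vector $z$ differs from $m+\xi g$ by $\xi(I-P)g$. By Fact C.1, this difference has squared norm at most $\theta d$, except with probability $e^{-\theta d/(8A^2)}$. In that case at most $\theta d$ of its coordinates exceed one in magnitude. This proves (6).

Taking all signs positive gives (i).

For (ii), fix a point $y$. Choose $e_j=-1$ if $y_j\ge1/2$, and $e_j=1$ otherwise. Then $e_jz_j\ge1$ implies $|\sigma(z_j)-y_j|\ge1/2$. So $\|\sigma(z)-y\|\ge\sqrt{\theta d}/2$ outside the event in (6). Apply this to each point of a $\sqrt{\theta d}/4$-net of $\{y\in\mathcal A:\|y\|\le2A\sqrt d\}$. By Fact C.2 the net has at most $(1+16A/\sqrt\theta)^{\alpha d}$ points, so a union bound proves (ii) for small $\alpha$.

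For (iii), let $I$ index the large entries of $u$ and again fix $y$. One of the numbers $0$ and $u_j$ differs from $y_j$ by at least $|u_j|/2$. Choose $e_j$ to select that number. Then (6) gives $\|Du-y\|\ge\sqrt\theta/(2A)$. A union bound over a $\sqrt\theta/(4A)$-net of $\{y\in\mathcal A:\|y\|\le2A\}$ proves (iii).

For (iv), take $t=\tau/(16A^2)$. The expected number of indices with $|m_j+\xi g_j|\le2t$ is at most $2Atk\le\tau d/8$. By Chernoff's bound this number is at most $\tau d/4$, except with probability $e^{-\tau d/24}$. For small $\nu$, Fact C.1 gives $\|\xi(I-P)g\|^2\le t^2\tau d/4$ with exponentially high probability. Then at most $\tau d/4$ further coordinates can satisfy $|z_j|\le t$. ∎

### 2.3 Certifying Many Inputs at Once

We can now prove the large deviation estimate.

**Lemma 2.4.** *There is $\gamma=\gamma(\ell,B)>0$, and for each $\varepsilon$ there are $\tau,t,c_1>0$ satisfying (2), such that for every template and every $\mu$ of rank $N\le d$ up to $\rho$,*

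$$\mathbb P\Big(\Omega\cap\big\{\mu\{x\text{ is not certified}\}>\rho+e^{-c_1d}\big\}\Big)\le e^{-c_1Nd}.$$

*Proof.* **Choice of constants.** Choose $A_1=A_1(\ell,B)\ge B$ so that, on $\Omega$ and for $\|x\|\le B\sqrt d$, all layers satisfy

$$\|\bar z_i\|\le A_1\sqrt d,\qquad 8B\|\bar h_{i-1}\|+B\sqrt d\le A_1\sqrt d. \tag{7}$$

Define $A_{i+1}=\max\{A_i,1/\alpha(A_i)\}$, and put

$$\alpha=\min_{i\le\ell}\alpha(A_i),\qquad 3\gamma=\alpha(\sqrt\alpha/2)^\ell .$$

These depend only on $\ell$ and $B$.

Let $\mathcal W$ be a product of $\zeta$-nets of the sets $\lambda S_i$, with $\zeta=\gamma/(\ell\Lambda^\ell)$. By Fact C.3 we can choose $\tau$ so small that (2) holds and $|\mathcal W|\le e^{\alpha d/64}$. On $\Omega$ we have $\|J_i\|\le\Lambda^\ell$. So if (C2) fails, then $\|p_0(w)\|<3\gamma$ for some $w\in\mathcal W$.

Take $t$ and $\nu\le\alpha/4$ from Lemma 2.3(iv) with $A=A_\ell$. Set $n=\min\{N,\lfloor\nu d\rfloor\}$, so that $n\ge\nu N/2$.

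**Revealing the weights.** Call $x_1,\dots,x_n$ *separated* if each $x_k$ has norm at most $B\sqrt d$ and lies at distance at least $\sqrt d/B$ from the span of its predecessors. Fix a separated sequence. Also fix labels $\omega_1,\dots,\omega_n\in\mathcal W\cup\{*\}$, which specify the way in which each input is supposed to fail.

We reveal $G$ in $n$ rounds. In round $k$ we compute the forward pass at $x_k$, using the queries $G_i\bar h_{i-1}$ for $i=1,\dots,\ell$. If $\omega_k=w\in\mathcal W$, we then compute (3), using the queries $G_i^\top p_i$ for $i=\ell,\dots,1$. The subspaces $E_i,F_i$ of Lemma 2.1 always have dimension at most $n$.

Call a round *bounded* if each $\bar z_i$, and its conditional mean just before it is revealed, have norm at most $A_1\sqrt d$. By (7) and Lemma 2.1, every round is bounded on $\Omega$. Call round $k$ a *hit* if it is bounded and one of the following holds:

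- $\omega_k=*$ and (C1) fails at $x_k$;
- $\omega_k=w$ and $\|p_0(w)\|<3\gamma$ at $x_k$.

Whether a round is a hit is known at the end of that round. Note that we never condition on $\Omega$.

**Claim.** *Given all earlier rounds, the probability of a hit is at most $2\ell e^{-\nu d}$ for the label $*$, and at most $4\ell e^{-\alpha d/32}$ for a label in $\mathcal W$.*

Consider the forward pass. We may stop as soon as boundedness is violated, since there is then no hit. By Lemma 2.1, $\bar z_i$ conditionally has the form in Lemma 2.3, with

$$\xi_i=\operatorname{dist}(\bar h_{i-1},F_i)/\sqrt d,\qquad P=P_{E_i^\perp}.$$

Separation gives $\xi_1\in[1/A_1,A_1]$. Suppose that $\xi_i\in[1/A_i,A_i]$ and $i<\ell$. The subspace $F_{i+1}$ is determined by earlier rounds, so Lemma 2.3(ii) applies with $\mathcal A=F_{i+1}$. It gives $\xi_{i+1}\in[1/A_{i+1},A_{i+1}]$, except with probability $e^{-\alpha d}$. Thus Lemma 2.3 applies in every layer, and part (iv) proves the claim for the label $*$.

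For a label $w$, also apply part (i) in every layer. In the last layer, apply part (iii) with $u=\bar a$ and $\mathcal A=E_\ell-w_\ell$. Except with total probability $3\ell e^{-\alpha d}$, a bounded forward pass ends with

$$\operatorname{Tr}\bar D_i\ge\alpha d\quad(0\le i\le\ell),\qquad\operatorname{dist}(p_\ell,E_\ell)\ge\alpha .$$

Now consider the backward query in layer $i$. Let $\delta_i=\operatorname{dist}(p_i,E_i)$, measured before that query, and put $E_0=\{0\}$. Conditionally,

$$\bar W_i^\top p_i=m+\delta_id^{-1/2}P_{F_i^\perp}g$$

for a known vector $m$. Let $Q$ be the orthogonal projection onto

$$\operatorname{range}(\bar D_{i-1})\cap F_i^\perp\cap E_{i-1}^\perp .$$

It is known before the query, and its rank is at least $\alpha d-2n\ge\alpha d/2$. Since $Q\bar D_{i-1}P_{F_i^\perp}=Q$, there is a known vector $m'$ such that

$$\delta_{i-1}\ge\|Qp_{i-1}\|=\|m'+\delta_id^{-1/2}Qg\| .$$

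By Fact C.1, $\delta_{i-1}\ge\delta_i\sqrt\alpha/2$, except with probability $e^{-\alpha d/32}$. After $\ell$ such steps, $\|p_0\|=\delta_0\ge3\gamma$. This proves the claim.

**Summing over labels.** If $\Omega$ holds and no $x_k$ is certified, then for some choice of labels every round is a hit. For fixed labels the conditional bounds in the claim multiply. Hence, for a constant $\kappa>0$,

$$\mathbb P\big(\Omega\cap\{\text{no }x_k\text{ is certified}\}\big)\le\Big(2\ell e^{-\nu d}+|\mathcal W|\cdot4\ell e^{-\alpha d/32}\Big)^n\le e^{-2\kappa nd}. \tag{8}$$

**Passing to $\mu$.** Let $\mathcal E$ be the event that $\Omega$ holds and the uncertified inputs have measure greater than $\rho+e^{-\kappa d}$. Draw $X_1,\dots,X_n$ from $\mu$, independently of each other and of $G$.

Fix $G\in\mathcal E$. By (RANK), whatever its predecessors are, $X_k$ is uncertified and satisfies the separation condition with probability at least $e^{-\kappa d}$. So the whole sequence is separated and uncertified with probability at least $e^{-\kappa nd}$. Conditioning instead on the sequence and using (8), we obtain

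$$\mathbb P(\mathcal E)\,e^{-\kappa nd}\le e^{-2\kappa nd}.$$

The lemma follows with $c_1=\kappa\nu/2$. ∎

### 2.4 Covering the Trained Networks

It remains to approximate every admissible network by a reference network. The approximation in (4) is in spectral norm, and in that norm a Frobenius ball has small entropy.

*Proof of Theorem 1.1.* Take $\gamma,\tau,t,c_1$ from Lemma 2.4 and $\eta$ from Lemma 2.2. We work on $\Omega$, so every regular network satisfies $\|W_i-G_i\|\le2B$. Replace each $M_i$ by its Frobenius projection onto the convex set $\{M:\|M\|\le2B\}$. This preserves (BUDGET).

The matrix $U_i=W_i-G_i-M_i$ then satisfies $\|U_i\|\le4B$ and $\|U_i\|_F\le c\sqrt N$. It has at most $r=\lfloor4c^2N/\eta^2\rfloor$ singular values above $\eta/2$. So it is within spectral distance $\eta/2$ of a product $XY^\top$, where $X$ and $Y$ have $r$ columns, $\|X\|\le4B$ and $\|Y\|\le1$.

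Choose spectral-norm nets for $X$ and $Y$, of radii $\eta/4$ and $\eta/(16B)$. Choose nets for the biases and the readout, of radii $\eta\sqrt d$ and $\eta$, inside the sets allowed by (REG). Setting $H_i=M_i+XY^\top$ gives a deterministic family of templates, and every network in the theorem satisfies (4) for one of them. By Fact C.2, the size of this family is at most

$$\exp\big(cNd+C_1(r+1)d\big),\qquad C_1=C_1(\ell,B,\eta).$$

For $c$ small enough and $N\ge C$ with $C$ large enough, this is at most $e^{c_1Nd/2}$.

By Lemma 2.4 and a union bound, outside an event of probability $e^{-c_1Nd/2}$, every template certifies all inputs except a set of measure $\rho+e^{-c_1d}$. Taking $c\le\min\{\eta,c_1/2\}$, Lemma 2.2 gives (a) and the gradient estimate in (c).

Under that estimate, the slope of $f$ in the direction of $\nabla f(x)$ is at least $2\gamma-2\varepsilon\ge\gamma$ throughout the ball. So one step of length $2|f(x)|/\gamma$ changes the sign. Part (b) follows from (a), as shown in Appendix A.1. ∎

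## 3 The Impact of Further Training

Theorem 1.1 needs some link between the trained weights and the initial ones, because regular networks can be accurate and robust with bounded outputs. For example, let $x=\pm\sqrt d\,u+g$, where $u$ is a unit vector and $g$ is standard gaussian. With $t=2\langle u,x\rangle/\sqrt d$, the function $\sigma(t+1)-\sigma(t-1)-1$ equals the label with high probability, and typical inputs are at distance about $\sqrt d$ from its decision boundary. A regular network of even width $d$ computes it: use $d/2$ copies of each preactivation $2(t\pm1)/\sqrt d$, identity layers, and readout weights $\pm1/\sqrt d$.

The next result shows that the budget has the right order for every $N$, and that the extra hypothesis in part (c) cannot be dropped.

**Theorem 3.1.** *Let all widths equal $d$, let $d$ be large, and put $B=5\cdot3^\ell$. Suppose that $\max_i\|G_i\|\le3$, which holds with exponentially high probability.*

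*(a) For every $N\le d/2$ there is a distribution $\mu$ of rank $N$, up to a $\rho$ exponentially small in $N$, and a regular network with $\nabla f=0$ almost surely under $\mu$ and $\max_i\|W_i-G_i\|_F\le5\sqrt N$. For each $c\in(0,1)$, this network satisfies (BUDGET) for a deterministic family of size at most $(11/c)^{2Nd}$.*

*(b) There is a regular network, with every $W_i-G_i$ of rank at most four and $\mathbb Ef(x)^2=O(1)$, such that with probability at least $0.99$ over $x\sim\mathcal N(0,I)$, the function $f$ is positive on the entire line $x+\mathbb R\nabla f(x)$.*

*Proof.* (a) Fix a subspace $V$ of dimension $2N$ and let $\mu=\mathcal N(0,\frac d{2N}P_V)$. If $\dim V'<N$, then $V\cap V'^\perp$ has dimension at least $N$, so (RANK) follows from Fact C.1.

Set $W_1=G_1(I-P_V)$ and $b_1=-\mathbf 1$. Leave the other layers unchanged, with zero biases, and take $a=\mathbf 1/\sqrt d$. Every first-layer neuron is inactive on $V$, so $\nabla f=0$ there. The update $-G_1P_V$ lies in the Frobenius ball of radius $5\sqrt N$ of a fixed space of dimension $2Nd$. Fact C.2 provides the family.

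(b) Disconnect the first two neurons of each hidden layer. With zero biases and readout weights $1/\sqrt d$, the other neurons compute a $K$-Lipschitz function $f_0$, where $K=3^\ell$. Use the reserved neurons to carry $\sigma(x_1)$ and $\sigma(-x_1)$ with unit weights, and give them readout weights $3K$. The updates have rank at most four, the network is regular, and for a suitable output bias

$$f(x)=f_0(x)-\mathbb Ef_0+3K|x_1|+12K .$$

Almost surely, $u=\nabla f(x)/\|\nabla f(x)\|$ satisfies $|u_1|\ge1/2$. So for every real $r$,

$$\begin{aligned}f(x+ru)&\ge f_0(x)-\mathbb Ef_0+12K-K|r|+3K\big(|r|/2-|x_1|\big)_+\\&\ge f_0(x)-\mathbb Ef_0+12K-2K|x_1|.\end{aligned}$$

By gaussian concentration, $f_0(x)-\mathbb Ef_0>-4K$ and $|x_1|<4$ with probability at least $1-3e^{-8}$. The last expression is then positive. ∎

The network in (b) is within the budget, so it still has adversarial examples at constant distance. They just cannot be found by one gradient step.

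Beyond the budget, the gradient can vanish at typical inputs. For gaussian data, isoperimetry still guarantees nearby adversarial examples, and we show that gradients at noisy copies of the input find them. The result holds for any architecture and any training.

**Theorem 3.2.** *Let $f:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz, let $X\sim\mathcal N(0,I)$, and suppose that $\mathbb P\{f(X)\le-1\}\ge p>0$. Let $\delta\in(0,1/2]$ and $\beta=p^{-1}\log(2/\delta)$. There is a stochastic gradient method that, given $X$, makes $8\beta^4K^2/\delta$ evaluations of $(f,\nabla f)$ in expectation and returns $\Delta$ with*

$$\mathbb P\{f(X+\Delta)<0\}\ge1-\delta,\qquad\mathbb E\|\Delta\|^2\le3\beta .$$

Neither bound depends on $d$. Applying the theorem to $-f$ handles the other class. Earlier algorithmic forms of isoperimetry [EMM20] need no gradients, but use a number of queries polynomial in the dimension. Our method follows the drift construction of Föllmer, as used in [Leh13, TR19], and resembles attacks that average gradients over random transformations [AEIK18]. The proof is in Appendix B.

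## A Deferred Proofs from Sections 1 and 2

### A.1 Proof of Theorem 1.1(b)

Suppose that $f(x)>0$; otherwise replace $f$ and $v$ by their negatives. By (a), $\langle\nabla f(y),v\rangle\ge3\gamma/2$ throughout the ball.

Gradient flow means any absolutely continuous solution of $\dot y\in-\partial f(y)$, where $\partial f$ is the Clarke subdifferential. Inside the ball, every element of $\partial f(y)$ is a convex combination of nearby gradients, so $\|\dot y\|\ge3\gamma/2$. For a Lipschitz semialgebraic function, such a solution satisfies $(f\circ y)'=-\|\dot y\|^2$ almost everywhere [DDKL20, Section 5]. So $f$ drops by at least $3\gamma/2$ per unit length, and it is negative after length $f(x)/\gamma\le c\sqrt d/2$.

The discrete procedure is a variant of the method of [ZLJ+20]. Put $r=2f(x)/\gamma$ and $g_1=\nabla f(x)$. At step $k$:

1. Let $x_k=x-rg_k/\|g_k\|$, and stop if $f(x_k)<0$.
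2. Otherwise draw $y_k$ uniformly from the segment $[x,x_k]$, and set $g_{k+1}=g_k+\nabla f(y_k)$.

All these points lie in the ball, so $\|g_k\|\ge\langle g_k,v\rangle\ge\gamma k$. If the procedure does not stop at step $k$, then, conditionally on the past,

$$\mathbb E\Big\langle\nabla f(y_k),\frac{g_k}{\|g_k\|}\Big\rangle=\frac{f(x)-f(x_k)}r\le\frac\gamma2 .$$

Let $K=B^{\ell+1}$ and $\Phi_k=\|g_k\|-\langle g_k,v\rangle$, so that $0\le\Phi_k\le Kk$. The inequality

$$\|g+u\|\le\|g\|+\frac{\langle u,g\rangle}{\|g\|}+\frac{\|u\|^2}{2\|g\|}$$

shows that the conditional mean of $\Phi_{k+1}-\Phi_k$ is at most $-\gamma/2+K^2/(2\gamma k)$. For $k\ge k_0=\lceil2K^2/\gamma^2\rceil$ this is at most $-\gamma/4$. By optional stopping, the expected number of steps is at most $k_0(1+4K/\gamma)$. ∎

### A.2 Proof of Corollary 1.2

Apply Theorem 1.1 with $\mathcal M=\{0\}$, and let $c'=\min\{c^2/(4B^2),\,c/2\}$. In the first three cases we check (BUDGET) on $\Omega$.

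1. The update has spectral norm at most $2B$, so its Frobenius norm is at most $2B\sqrt{c'N}$. Each sample gradient with respect to $W_i$ has rank at most one.
2. Along gradient flow up to time $T$, $\int_0^T\|\dot W_i\|_F^2\,dt\le L_0$. By Cauchy–Schwarz, $\|W_i-G_i\|_F^2\le TL_0\le c'N$.
3. Comparison with the initial value of the objective gives $d\|W_i-G_i\|_F^2\le nL_0\le c'Nd$.

In the fourth case, let $\pi$ be the prior on all parameters, and let $\pi'=e^{-L}\pi/Z$ be the posterior, where $L\in[0,n]$ is the total loss. Then $\pi\le Ze^n\pi'$. The chain preserves $\pi'$, so its law at any time is at most $Ze^n\pi'\le e^n\pi$.

The exceptional event in Theorem 1.1 is a set of weight matrices. Its measure under $\pi$ is at most $2e^{-cNd}$, where the factor two allows for conditioning. So the sampled weights lie in it with probability at most $2e^{n-cNd}\le2e^{-cNd/2}$. If they do not, and the network is regular, the theorem applies with $G=W$. ∎

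## B Proof of Theorem 3.2

Let $\phi=\min\{1,\max\{0,-f\}\}$. This function is $K$-Lipschitz, and almost everywhere its gradient is $-\nabla f\cdot\mathbf 1\{-1<f<0\}$. Put $T=8\beta^4K^2/\delta$.

**The method.** Given $X$, draw a Brownian bridge $(Z_t)_{t\in[0,1]}$ from $0$ to $X$. Independently, draw a Poisson process on $[0,1)$ with intensity $r(t)=T/(2\sqrt{1-t})$. It has $T$ points in expectation. Start from $\Delta=0$. At each point $t$, in increasing order, draw a fresh standard gaussian $g$ and update

$$\Delta\leftarrow\Delta+\frac\beta{r(t)}\nabla\phi\big(Z_t+\sqrt{1-t}\,g+\Delta\big).$$

**Its generator.** Since $X$ is standard gaussian, $Z$ is a Brownian motion. Hence $Y_t=Z_t+\Delta_t$ is a Markov process from $0$ to $X+\Delta$. Let

$$h(t,y)=\mathbb E\,\phi(y+\sqrt{1-t}\,g).$$

Then $0\le h\le1$, $h(0,0)\ge p$ and $\partial_th+\frac12\operatorname{Tr}\nabla^2h=0$. Differentiating the gaussian density gives $\|\nabla h\|^2\le1/(1-t)$ and $\|\nabla^2h\|\le1/(1-t)$.

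A jump from $y$ at time $t$ has mean $\beta\nabla h(t,y)/r(t)$ and norm at most $\beta K/r(t)$. Let $\Psi$ be smooth with $\|\nabla^2\Psi\|\le R/(1-t)$. By Taylor's theorem, the generator $\mathcal L$ of $(t,Y_t)$ satisfies

$$\Big|\mathcal L\Psi-\partial_t\Psi-\tfrac12\operatorname{Tr}\nabla^2\Psi-\beta\langle\nabla\Psi,\nabla h\rangle\Big|\le\frac{R\beta^2K^2}{T\sqrt{1-t}}. \tag{9}$$

The right side has integral $2R\beta^2K^2/T$. Below we apply Dynkin's formula up to a time less than one, and pass to the limit by bounded convergence.

**Probability of success.** Take $\Psi=e^{-\beta h}$. Since $\beta\ge1$, we may use $R=2\beta^2$. The three terms subtracted in (9) sum to $-\frac12\beta^2\|\nabla h\|^2\Psi\le0$. Therefore

$$\mathbb P\{f(Y_1)\ge0\}\le\mathbb Ee^{-\beta\phi(Y_1)}\le e^{-\beta p}+\frac{4\beta^4K^2}T=\delta .$$

**Size of the perturbation.** Take $\Psi=h$ and $R=1$. Then (9) gives

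$$\beta\int_0^1\mathbb E\|\nabla h(t,Y_t)\|^2dt\le1+\frac{2\beta^2K^2}T\le\frac98 .$$

The final $\Delta$ is the sum of $\beta\int_0^1\nabla h(t,Y_t)\,dt$ and a martingale term. By Cauchy–Schwarz, the first has second moment at most $9\beta/8$. The second has second moment at most $\int_0^1\beta^2K^2/r(t)\,dt\le1/12$. Hence $\mathbb E\|\Delta\|^2\le9\beta/4+1/6\le3\beta$. ∎

## C Standard Facts

These facts, and the usual bounds on the spectral norm of a gaussian matrix, follow from standard results in [Ver18].

**Fact C.1.** *Let $Q$ be an orthogonal projection of rank $r$ and let $g$ be standard gaussian. For every $u\ge0$ and every vector $m$,*

$$\mathbb P\{\|Qg\|^2\ge u\}\le2^{r/2}e^{-u/4},\qquad\mathbb P\{\|m+Qg\|^2\le r/2\}\le e^{-r/16}.$$

Both are Chernoff bounds. The second uses $\mathbb Ee^{-\|m+Qg\|^2/2}\le2^{-r/2}$.

**Fact C.2.** *Every subset of a ball of radius $R$ in a $k$-dimensional normed space contains a $\zeta$-net with at most $(1+2R/\zeta)^k$ points.*

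**Fact C.3.** *Let $1\le\tau d\le k\le Bd$. Let $S$ be the convex hull of the vectors in $\mathbb R^k$ of norm at most one with at most $\tau d$ nonzero entries. Then $\lambda S$ has a euclidean $\zeta$-net of size at most*

$$\exp\big(C_2(\lambda/\zeta)^2\,\tau\log(eB/\tau)\,d\big),$$

*where $C_2$ is an absolute constant.*

Indeed, gaussian concentration and a union bound over supports give $\mathbb E\sup_{w\in S}\langle g,w\rangle=O\big(\sqrt{\tau d\log(eB/\tau)}\big)$. Sudakov's inequality states that the logarithm of the $\zeta$-covering number of a set is at most an absolute constant times $\zeta^{-2}$ times the square of this expected supremum.
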